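# Advanced Composition with Imperfect Randomness, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dodis, López-Alt, Mironov and Vadhan (CRYPTO'12) showed that one low-sensitivity query can be answered with differential privacy using coins from a Santha-Vazirani (SV) source. With perfect coins much more is possible: $d$ queries can be answered efficiently with error about $\sqrt d$ each. With SV coins, answering the queries separately forces error linear in $d$.

We show that the square root can be recovered. For every bias $\gamma<1$, we give a polynomial-time $(\varepsilon,\delta)$-differentially private mechanism that answers a batch of $d$ low-sensitivity queries with error $\widetilde O(\sqrt d)$ under every $\gamma$-SV distribution. Here $\varepsilon$ can be any positive constant and $\delta$ can be negligible. This follows from a general composition theorem for SV sources.

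Such a mechanism must usually give identical outputs on neighboring databases when its coins are fixed. Our main tool is a polynomial-time *consistent sampler* for arbitrary product distributions, whose disagreement probability is optimal up to a constant factor and a negligible term. It also gives a polynomial-time version of the "spherical cubes" rounding of Kindler, O'Donnell, Rao and Wigderson (FOCS'08), and efficient replicable mean estimation in $\ell_\infty$ with sample complexity linear in the dimension.

## 1 Introduction

Privacy guarantees are normally proved for uniformly random coins, which physical devices do not supply. A basic model of a defective device is the Santha-Vazirani (SV) source [SV86], in which every bit may have a bias of up to $\gamma$ that depends on the earlier bits. No deterministic procedure can reduce this bias. Encryption, commitment and secret sharing are all impossible with such a source [DOPS04].

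Differential privacy [DMNS06] is an exception. Dodis, López-Alt, Mironov and Vadhan [DLMV12] answered one query of sensitivity 1 with $\varepsilon$-differential privacy under every $\gamma$-SV distribution. Their error is $O_\gamma(\varepsilon^{-1/\alpha})$, where
$$\alpha=\log_2\frac{2}{1+\gamma}.$$

**Privacy for Many Queries?** Most applications release many statistics at once. They rely on the Gaussian mechanism or on advanced composition [DRV10], by which the error for $d$ queries grows only like $\sqrt d$. This rate is optimal up to logarithmic factors [BUV14]. Attaining it requires the $(\varepsilon,\delta)$ form of the definition, even with perfect coins [HT10].

***Main Question:*** *Can an efficient mechanism answer $d$ queries with error about $\sqrt d$ using only an SV source?*

**Need for Efficient Consistent Sampling.** A central finding of [DLMV12] is that SV-robust mechanisms must *sample consistently*: for most random tapes, neighboring databases produce exactly the same output. For $d$ queries, the whole vector of answers must stay unchanged when all $d$ true answers move by 1.

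This is a familiar geometric problem. Kindler, O'Donnell, Rao and Wigderson [KORW08] gave a randomized rounding of $\mathbb R^d$ to nearby integer points that separates $x$ from $y$ with probability $O(\|x-y\|_2)$. Their procedure takes exponential time. Rounding each coordinate separately is efficient but loses a factor of $\sqrt d$. Hopkins et al. [HIK+24] identified the lack of an efficient construction as the obstacle to efficient, sample-optimal replicable statistics. We know of no earlier polynomial-time scheme that loses only $d^{1/2-\Omega(1)}$.

**Our Main Results.** We remove this obstacle and answer the Main Question positively.

1. *Consistent sampling (Theorem 4.1).* A polynomial-time algorithm samples from any given product distribution $P$, up to negligible error. With the same coins, its outputs on $P$ and $Q$ differ with probability at most five times their statistical distance, plus a negligible term. No sampler can do better than the statistical distance itself.
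2. *Composition with SV coins (Theorem 5.4).* Take $d$ mechanisms whose output distributions can be listed in polynomial time, each private with parameter $\varepsilon^{1/\alpha}/(\sqrt d\cdot\mathrm{polylog}(d/\delta))$ under perfect coins. They can be run jointly in polynomial time with $(\varepsilon,\delta)$-privacy under every $\gamma$-SV distribution. Sufficiently unlikely outcomes remain unlikely.
3. *A replacement for the Gaussian mechanism (Corollary 5.5).* A $d$-dimensional query of $\ell_2$-sensitivity $\Gamma$ can be answered efficiently from SV coins, with error at most $\Gamma\varepsilon^{-1/\alpha}\,\mathrm{polylog}(d/\varepsilon\delta)$ in every coordinate.

Up to logarithmic factors, the last bound combines the optimal dependence on $d$ with the dependence on $\varepsilon$ that [DLMV12] obtain for one query. Our results concern queries submitted as a batch. The polynomials in the running times have large degree, and we have not tried to optimize them.

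**The Sampler.** Place the $d$ coordinates at the leaves of a balanced binary tree. Each node keeps a short weighted list of partial samples. It forms all pairs from its children's lists and thins them using shared coins. A sharp cutoff in the thinning would amplify the difference between two inputs at every level. We instead let weights fade gradually over a range of ratio $e^{2L}$. The lists then have size $e^{O(L)}\mathrm{poly}(d)$, and an *entire level* increases statistical distance by a factor of only $1+O(1/L)$. Since there are $\log d$ levels, $L=O(\log d)$ suffices.

**From Consistency to Privacy.** Consistency alone does not give privacy with negligible $\delta$. We therefore strengthen the sampler to return a *margin* along with its sample. For any fixed pair of neighbors, except with negligible probability, the two margins are close and a large margin guarantees equal samples. It remains to compare a few margins with one noisy threshold, which we generate in the manner of [DLMV12].

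**Earlier Work.** Dodis and Yao [DY15] proved impossibility results for differential privacy with sources less structured than SV sources. Other work uses rounding to reduce the *number* of private random bits, which are assumed unbiased [CSV25, KP26].

Consistent sampling in time polynomial in the size of the sample space is classical [Bro97, KT02, Hol07], and we use its exponential-race form [MJ18]. Some restriction on the distributions is needed for efficiency: under cryptographic assumptions, efficient private algorithms need not have efficient replicable counterparts [BGH+23].

Our construction borrows several ideas. Merging weighted lists up a tree is divide-and-conquer sequential Monte Carlo [LJN+17]. Dividing weights by shared random numbers is priority sampling [DLT07]. Softening a race to keep likelihood ratios stable appears in [LCÖL24]. The margin test follows [DL09, TS13]. We obtain the shared coins from a deterministic condenser [DMOZ23, GLZ24]. The new ingredients are the fading rule and the two analyses of its stability through the tree.

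The more technical proofs appear in Appendix A.

## 2 Random Sources and Private Mechanisms

**Notation.** We write $\log$ for the binary logarithm, $x_+$ for $\max(x,0)$, and $\mathsf{SD}$ for statistical distance. For product densities $p=\prod p_i$ and $q=\prod q_i$ we use the standard bound
$$\mathsf{SD}(p,q)^2\le\|\sqrt p-\sqrt q\|_2^2\le\sum_i\|\sqrt{p_i}-\sqrt{q_i}\|_2^2.\tag{2.1}$$

A product distribution $P=P_1\times\dots\times P_d$ on $\Sigma^d$ is given by listing the nonzero, rational probabilities of each $P_i$. Symbols of $\Sigma$ are bit strings of a fixed length, and $n$ is a public bound on the length of the description. By adding constant coordinates, we assume that $d=2^h$ with $h\ge1$.

### 2.1 Random Sources

**Definition 2.1** ([SV86]). *Let $0<\gamma<1$. A distribution on bit sequences is $\gamma$-SV if, conditioned on any prefix, each value of the next bit has probability between $\beta=(1-\gamma)/2$ and $2^{-\alpha}=(1+\gamma)/2$. The set of these distributions is $\mathcal{SV}(\gamma)$.*

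Conditioned on a prefix, the rest of a $\gamma$-SV sequence is again $\gamma$-SV. If $S$ contains half of the strings of some length, the *semi-flat* distribution $\mathsf H_S$ has density $1+\gamma$ on $S$ and $1-\gamma$ elsewhere, relative to uniform. It is $\gamma$-SV [DLMV12, Lemma 2.3].

**Lemma 2.2** ([GLZ24]). *For all $N$ and $0<\delta\le1/2$ there is a function $\mathsf{Cond}$ with $N$ output bits, computable in time $\mathrm{poly}(N,\log(1/\delta))$, and a number $G=O_\gamma(\log(1/\delta))$ independent of $N$, such that for all $\mathsf R\in\mathcal{SV}(\gamma)$ and $B\subseteq\{0,1\}^N$,*
$$\Pr[\mathsf{Cond}(\mathsf R)\in B]\le 2^G\cdot|B|/2^N+\delta/4 .$$

This is Theorem 1 of [GLZ24], applied with blocks of $\lceil\log(4/\delta)\rceil$ bits, entropy rate $\alpha$ and error $\delta/4$. The output is truncated to $N$ bits, which does not increase its entropy gap $G$.

### 2.2 Differential Privacy and Closeness

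Two databases are *neighbors* if they differ in one row. Random variables $X,Y$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in B]\le(1+\varepsilon)\Pr[Y\in B]+\delta$ for every set $B$, and likewise with $X$ and $Y$ exchanged.

**Definition 2.3.** *A mechanism $M$ is $(\varepsilon,\delta,\mathcal{SV}(\gamma))$-private if $M(D;\mathsf R)$ and $M(D';\mathsf R)$ are $(\varepsilon,\delta)$-indistinguishable for all neighbors $D,D'$ and all $\mathsf R\in\mathcal{SV}(\gamma)$.*

As in [DLMV12], the distribution $\mathsf R$ may be tailored to the pair $D,D'$ but is the same in both runs.

A query $f$ with values in $\mathbb R^d$ has *$\ell_2$-sensitivity* $\Gamma$ if $\|f(D)-f(D')\|_2\le\Gamma$ for all neighbors. A batch of $d$ queries of sensitivity 1 has $\Gamma=\sqrt d$. We take query values to be rationals of bounded length.

**Definition 2.4.** *Product distributions $P,Q$ are $(\varepsilon_0,\zeta)$-close if there are $\varepsilon_1,\dots,\varepsilon_d\ge0$ with $\sum_{i=1}^d\varepsilon_i^2\le\varepsilon_0^2$ such that, for every $i$, the set*
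$$Z_i=\{z:\ P_i(z)Q_i(z)>0\text{ and }|\ln(Q_i(z)/P_i(z))|\le\varepsilon_i\}$$
*has probability at least $1-\zeta$ under both $P_i$ and $Q_i$.*

For example, run $d$ mechanisms independently with perfect coins, each $(\varepsilon_0/\sqrt d)$-differentially private. Their joint output distributions on two neighbors are $(\varepsilon_0,0)$-close.

***Main Question (Restated):*** *Is there an efficient sampler, using SV coins, that turns closeness of product distributions into indistinguishability of its outputs?*

## 3 Simple Approaches and Why They Fail

We first record that consistency remains necessary when $\delta>0$. The argument is essentially that of [DOPS04, DLMV12].

**Lemma 3.1.** *Let $M$ be $(\varepsilon,\delta,\mathcal{SV}(\gamma))$-private with a finite tape. For neighbors $D,D'$ and uniform $\mathbf r$,*
$$p:=\Pr[M(D;\mathbf r)\ne M(D';\mathbf r)]\le2(\varepsilon+\delta)/\gamma .$$

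*Proof.* We may assume $\varepsilon+\delta\le1/2$. For a set $B$ of outputs, let $\phi(\mathbf r)=\mathbf 1[M(D;\mathbf r)\in B]-\mathbf 1[M(D';\mathbf r)\in B]$. Averaging over a random $B$, we can fix one with $\mathbb E|\phi|\ge p/2$. Privacy bounds the absolute mean of $\phi$ by $\varepsilon+\delta$ under every SV distribution.

Let $S$ be a half of the tapes on which $\phi$ is largest, and let $\mu=\min_S\phi\in\{-1,0,1\}$. The means of $\phi$ under $\mathsf H_S$ and $\mathsf H_{S^c}$ differ by $2\gamma\,\mathbb E|\phi-\mu|$. Hence $\mathbb E|\phi-\mu|\le(\varepsilon+\delta)/\gamma$. If $\mu=0$, the left side is at least $p/2$. Otherwise it is at least $1-|\mathbb E\phi|\ge1/2\ge p/2$. ∎

Assume for the rest of this section that $\varepsilon+\delta\le\gamma/4$.

**First Attempt.** One could improve the coins with Lemma 2.2 and then add Gaussian noise. However, additive noise has $p=1$ whenever $f(D)\ne f(D')$, however the noise is generated.

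**Second Attempt.** One could compute each answer from its own true value and its own block of coins, with error always at most an integer $\rho$. The answers for true values $0$ and $2\rho+1$ always differ. So for each $i$, some consecutive values $y_i,y_i+1$ give different answers with probability at least $1/(2\rho+1)$. For counting queries, one row can cause all $d$ of these changes. Then $p\ge1-e^{-d/(2\rho+1)}$, and Lemma 3.1 forces $\rho=\Omega(\gamma d/(\varepsilon+\delta))$.

The coordinates must therefore be sampled jointly. Classical consistent samplers do so in time exponential in $d$.

## 4 Efficient Consistent Sampling

In this section the coins $\omega$ are uniform.

**Theorem 4.1.** *For every $0<\nu\le 1/2$ there is an algorithm $\mathsf{Samp}$, running in time $\mathrm{poly}(n,\log(1/\nu))$, such that for all product distributions $P,Q$ on $\Sigma^d$:*

1. *$\mathsf{Samp}(P;\omega)$ lies in the support of $P$, and its distribution is within statistical distance $\nu$ of $P$.*
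2. *$\Pr_\omega[\mathsf{Samp}(P;\omega)\ne\mathsf{Samp}(Q;\omega)]\le5\,\mathsf{SD}(P,Q)+\nu$.*

We first use exact arithmetic and an unlimited table of independent random reals. Appendix A.3 removes both conventions.

**Points and Weights.** A *window* is a log-concave probability density $m\le1$ on $\mathbb R$. Take the complete binary tree with leaves $1,\dots,d$. To each node $v$ we attach a measure space $X_v$ of *points* and a *weight* function $w^P$ on it.

- At leaf $i$, the space is $\Sigma$ with counting measure, and $w^P(z)=P_i(z)$.
- At a node $v$ with children $v_0,v_1$, the space is $X_{v_0}\times X_{v_1}\times(0,\infty)$, with Lebesgue measure on the last factor. A point $x=(a,b,U)$ has *position* and weight
$$s=\ln\frac{w^P(a)\,w^P(b)}{U},\qquad w^P(x)=e^s\,m(s).$$
Its weight is zero if $w^P(a)w^P(b)=0$.

A root point of positive weight thus determines a *string* $z\in\Sigma^d$ and a position $s_v$ at every internal node.

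**Particles.** The coins select a countable set of points, called *particles*. At a leaf, every symbol is a particle and is its own name. At an internal node $v$, for every pair of particles $a,b$ of the children, draw $u_{v,a,b}$ uniformly from $(0,1)$. The particles of $v$ are
$$(a,\ b,\ u_{v,a,b}+j),\qquad j=0,1,2,\dots$$
Such a particle is named by $j$ and the names of $a$ and $b$. The random variables are indexed by names. In particular, the particles do not depend on $P$; only their positions and weights do.

**Lemma 4.2.** *For every node $v$:*

1. *$w^P$ is a probability density on $X_v$. Under it, the symbols have distributions $P_i$, the positions have density $m$, and all of these are independent.*
2. *For every measurable $\phi\ge0$ on $X_v$, the expected sum of $\phi$ over the particles of $v$ is $\int\phi$.*

*Proof.* Both parts follow by induction on the height. For the first, put $p=w^P(a)w^P(b)>0$. The substitution $s=\ln(p/U)$ turns $w^P(a,b,U)\,dU$ into $p\,m(s)\,ds$. For the second, $\mathbb E_u\sum_j\phi(a,b,u+j)=\int_0^\infty\phi(a,b,U)\,dU$, and the two subtrees use independent coins. ∎

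**Keeping the Lists Short.** Fix an integer $\lambda\ge h+10$, let $t_+=1/(400d^2\lambda)$, and let $0<t_-<t_+$. Our algorithms *keep* some of the particles, according to rules of the following form. A leaf keeps the support of $P_i$. An internal particle is kept if both its children are kept and its position lies in a specified subinterval of $[\ln t_-,\ln t_+]$. This subinterval may depend on the two children.

Let $N_v$ and $M_v$ be the number and the total weight of the kept particles of $v$.

**Lemma 4.3.** *We have $\mathbb E[M_{\rm root}^2]\le1.01$. Except with probability $2de^{-\lambda}$, every internal node satisfies $M_v\le e$ and $N_v\le6/t_-$.*

The proof is in Appendix A.1. We compute the lists from the leaves up. We stop and declare *overflow* if some internal node has $N_v>6/t_-$, or if $M_{\rm root}>3$. Kept weights are at most 1, so only indices $j\le1/t_-$ need to be tried for each pair. The computation therefore takes $\mathrm{poly}(n,1/t_-)$ steps.

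**Stability.** The next inequality lets us account for a whole level of the tree at once.

**Lemma 4.4.** *Let $p=\prod_vp_v$ and $q=\prod_vq_v$ be finite products of probability densities. On their common support, let $y_v=\ln(q_v/p_v)$. Then*
$$\int\sqrt{pq}\;\|y\|_2\le8\,\mathsf{SD}(p,q).$$

*Proof.* Let $a_v=\int\sqrt{p_vq_v}\le1$ and $a=\prod_va_v$. We may assume $a>0$. Take expectations under the product density $\sqrt{pq}/a$, under which the $y_v$ are independent and integrable.

Put $Y=\sum_vy_v$. On the common support, $|p-q|=2\sqrt{pq}\,|\sinh(Y/2)|\ge\sqrt{pq}\,|Y|$. Hence $a\,\mathbb E|Y|\le2\,\mathsf{SD}(p,q)$.

Let $y'$ be an independent copy of $y$. The coordinates of $y-y'$ are independent and symmetric. Khintchine's inequality, $\|x\|_2\le\sqrt2\,\mathbb E|\sum_v\pm x_v|$ for random signs [Sza76], gives
$$\mathbb E\|y-\mathbb Ey\|_2\le\mathbb E\|y-y'\|_2\le\sqrt2\,\mathbb E\Big|\sum_v(y_v-y'_v)\Big|\le2\sqrt2\,\mathbb E|Y| .$$

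It remains to bound the means. From $|\sinh x-x|\le\cosh x-1$ we get
$$\big|q_v-p_v-\sqrt{p_vq_v}\,y_v\big|\le(\sqrt{q_v}-\sqrt{p_v})^2 .$$
This also holds where $p_vq_v=0$, if the term containing $y_v$ is read as zero. Integrating gives $a_v|\mathbb Ey_v|\le2(1-a_v)$. Therefore
$$a\,\|\mathbb Ey\|_2\le2\sum_v(1-a_v)\prod_{u\ne v}a_u\le2(1-a)\le2\,\mathsf{SD}(p,q).$$
The middle step compares the probability that exactly one of several independent events occurs with the probability that at least one does. The last step uses $\sqrt{pq}\ge\min(p,q)$. The lemma follows since $4\sqrt2+2<8$. ∎

For Theorem 4.1 we take $L=65h$, $s_*=\ln t_+-L$, and the window
$$m(s)=\frac1L\cos^2\frac{\pi(s-s_*)}{2L}\quad\text{for }|s-s_*|\le L,$$
with $m=0$ elsewhere. We keep exactly the particles of positive weight, so that $t_-=t_+e^{-2L}=1/\mathrm{poly}(d,\lambda)$.

**Lemma 4.5.** *With this window, the root densities satisfy $\mathsf{SD}(w^P,w^Q)\le e^{1/5}\,\mathsf{SD}(P,Q)$.*

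*Proof.* Let $P^{(j)}$ be the product of the densities $w^P$ over the nodes of height $j$, and define $Q^{(j)}$ likewise. Fix $j\ge1$. Grouping siblings, write $P^{(j-1)}=p=\prod_vp_v$ and $Q^{(j-1)}=q=\prod_vq_v$, where $v$ ranges over the nodes of height $j$.

By Lemma 4.2, $P^{(j)}$ extends $p$ by independent variables $\ln U_v=\ln p_v-s_v$, where $s_v$ has density $m$. The same holds for $Q^{(j)}$ with $q_v$ in place of $p_v$. The two conditional distributions thus differ by the shift $y_v=\ln(q_v/p_v)$ in coordinate $v$.

The derivative of $\sqrt m$ has $L_2$ norm $\pi/2L$, so a shift by $y_v$ moves $\sqrt m$ by at most $\pi|y_v|/2L$. By (2.1), the conditional distributions are at statistical distance at most $\pi\|y\|_2/2L$. Coupling $p$ with $q$ first, and then the extensions, gives
$$\mathsf{SD}(P^{(j)},Q^{(j)})\le\mathsf{SD}(p,q)+\frac{\pi}{2L}\int\min(p,q)\,\|y\|_2\le\Big(1+\frac{4\pi}L\Big)\mathsf{SD}(p,q),$$
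where the second step is Lemma 4.4. Finally, $(1+4\pi/L)^h\le e^{1/5}$. ∎

**Proof of Theorem 4.1:** The sampler runs up to $3\lambda$ independent rounds. Each round proceeds as follows.

1. Compute the kept particles. On overflow, reject.
2. Add to the root list an item "reject" of weight $3-M_{\rm root}$.
3. Give each item $x$ a standard exponential variable $E_x$, indexed by its name. The item minimizing $E_x/w(x)$ wins. If it is a particle, output its string and halt.

If all rounds reject, the sampler outputs the first string in the support of $P$.

*Distribution.* Let $\xi=2de^{-\lambda}\le10^{-4}$, which bounds the probability of overflow. An item wins with probability $w(x)/3$. By Lemma 4.2, a round outputs $z$ with probability at most $P(z)/3$. By Lemma 4.3 and Cauchy-Schwarz, it outputs something with probability at least $a=(1-\sqrt{1.01\xi})/3$. All rounds reject with probability at most $(1-a)^{3\lambda}\le e^{-\lambda}$. So the output is within distance $O(\sqrt\xi)$ of $P$.

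*Consistency.* Consider the race on two weight vectors $w,w'$, each of total 3. An item $x$ with positive weight in both wins both races with probability
$$\Big(\sum_y\max\Big\{\frac{w(y)}{w(x)},\frac{w'(y)}{w'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{w(x),w'(x)\}}{\sum_y\max\{w(y),w'(y)\}} .$$
Summing over $x$, the winners differ with probability at most $\|w-w'\|_1/3$. The reject item contributes no more to this norm than all the particles together.

By Lemmas 4.2 and 4.5, the expected sum of $|w^P(x)-w^Q(x)|$ over the root particles is at most $2e^{1/5}\mathsf{SD}(P,Q)$. So a round has different results on $P$ and $Q$ with probability at most $\frac43e^{1/5}\mathsf{SD}(P,Q)+2\xi$. The expected number of rounds reached by both runs is at most $1/a$, and $4e^{1/5}/(3a)<5$. The total disagreement probability is therefore at most $5\,\mathsf{SD}(P,Q)+O(\xi)$.

Taking $\lambda=O(\log(d/\nu))$ completes the proof. ∎

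**Two Consequences.** An algorithm is *$\eta$-replicable* [ILPS22] if two runs with the same coins and independent samples agree with probability at least $1-\eta$.

**Corollary 4.6.**

1. *There is a randomized rounding $\mathsf{Rnd}:\mathbb Q^d\to\mathbb Z^d$, running in time polynomial in the input length and $\log(1/\nu)$, with $\|\mathsf{Rnd}(x)-x\|_\infty<1$ and*
$$\Pr[\mathsf{Rnd}(x)\ne\mathsf{Rnd}(y)]\le8\|x-y\|_2+\nu .$$
2. *A polynomial-time $\eta$-replicable algorithm estimates the mean of any distribution on $[0,1]^d$ within $\ell_\infty$ error $\rho$, with probability $1-\eta$, from $O(d/(\rho\eta)^2)$ samples.*

*Proof.* For the first part, let $P_i(z)=\cos^2(\pi(x_i-z)/2)$ on the integers with $|x_i-z|<1$. The vector $\sqrt{P_i}$ moves at speed $\pi/2$ as $x_i$ varies. By (2.1), the distributions for $x$ and $y$ are at distance at most $\frac\pi2\|x-y\|_2$. Apply Theorem 4.1 to sufficiently accurate rational approximations.

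For the second part, output $\frac\rho2\mathsf{Rnd}(2\bar x/\rho)$, where $\bar x$ is the mean of $N$ samples and $\nu=\eta/2$. Two independent empirical means have expected $\ell_2$ distance at most $\sqrt{d/2N}$, which gives replicability. Hoeffding's inequality gives accuracy. ∎

## 5 Accurate and Private Mechanisms for Many Queries

We build the mechanism from three parts: a sampler that reports a margin, a noisy threshold, and a rule for choosing among the samples that pass the threshold.

**Sampling with a Margin.** The following theorem is again about uniform coins $\omega$.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $\lambda\ge h+10$ and $0<\Delta\le1$, and put*
$$\varepsilon_0=\frac{\Delta}{C_0\lambda^4},\qquad\zeta=\min\{e^{-\lambda},\ \varepsilon_0^2/d\},\qquad\nu=20de^{-\lambda}.$$
*There is an algorithm $\mathsf{Cand}(P;\omega)$, running in time $\mathrm{poly}(n,\lambda,\log(1/\Delta))$, that returns a pair $(z,g)$. Either $(z,g)=(\bot,0)$, or $z$ is in the support of $P$ and $g>0$. It satisfies:*

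1. *$\Pr[g\ge1]\ge1/25$.*
2. *$\Pr[z\in B]\le P(B)+\nu$ for every $B\subseteq\Sigma^d$.*
3. *Let $P,Q$ be $(\varepsilon_0,\zeta)$-close, and let $(z',g')=\mathsf{Cand}(Q;\omega)$. Except with probability $\nu$, we have $|g-g'|\le\Delta$, and $z=z'$ whenever $\max(g,g')>\Delta$.*

We describe the algorithm here and analyze it in Appendix A.2. Let $T=c_0h$ for a large absolute constant $c_0$, let $\sigma=T/\ln T$, and let $s_*=\ln t_+-2T$. We use the particles of Section 4 with the window
$$m(s)\propto e^{-c(s)},\qquad c(s)=\cosh\frac{s-s_*}{\sigma}.$$

A particle is sensitive to its input when too many of its positions lie on the steep sides of the window. To measure this, define the *strain* $\tau$ of a point to be the maximum of $\sum c(s_v)$ along a path from its node down to a leaf. Leaves have strain zero.

We keep the particles of positive weight and strain at most $T$. Their positions satisfy $|s-s_*|\le\sigma\ln(2T)\le2T$. So Lemma 4.3 applies with $t_-=t_+e^{-4T}=1/\mathrm{poly}(d,\lambda)$.

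A kept root particle $x$ receives
$$\widetilde w(x)=w^P(x)\,e^{-\lambda(\tau(x)-T+2)_+},\qquad\mathrm{score}(x)=\big(\ln(\widetilde w(x)/E_x)\big)_+,$$
where $E_x$ is a standard exponential indexed by its name. All other root particles have score zero. The penalty in $\widetilde w$ makes a particle negligible before it is discarded. It is applied only at the root, so its cost does not compound over the levels.

The margin $g$ is the largest score minus the second largest, and $z$ is the string of the top particle. On overflow, or if $g=0$, the algorithm returns $(\bot,0)$.

**A Threshold from SV Bits.** We use a simplified form of the arithmetic-coded Laplace noise of [DLMV12]. Fix integers $\Lambda\ge2$ and $q\ge1$. Read a sign bit and then $\Lambda-1$ further bits, and let $N$ be the number of leading ones among the latter. Set $I=\Lambda+N$ or $I=\Lambda-1-N$, according to the sign. Read $q$ more bits as an integer $F$, and let
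$$\Theta=2^qI+F\in\{0,\dots,2^{q+1}\Lambda-1\}.$$

**Lemma 5.2.** *Let $\eta=2^{-\alpha q}\beta^{-2}$. Under every $\gamma$-SV distribution and for every integer $a$,*
$$\Pr[\Theta=a]\le\eta\cdot\min\{\Pr[\Theta<a],\ \Pr[\Theta>a]\}+2^{-\alpha\Lambda}.$$

*Proof.* We may assume $a$ is in the range of $\Theta$. Let $i=\lfloor a/2^q\rfloor$. The event $I=i$ says that the tape begins with a certain string. For the two extreme values of $i$ this string has length $\Lambda$, and we are done.

For consecutive values of $i$, each of the two strings extends their common prefix by at most two bits. Hence $\Pr[I=i\pm1]\ge\beta^2\Pr[I=i]$ when $i$ is not extreme. Finally, $\Pr[\Theta=a]\le2^{-\alpha q}\Pr[I=i]$. ∎

**Choosing a Candidate.** Given integers $n_1,\dots,n_k$, the procedure $\mathsf{Select}$ draws $\Theta$ and forms $A=\{j:n_j\ge\Theta\}$. If $A$ is empty, it returns $\bot$. Otherwise it reads $\lceil\log k\rceil$ more bits as an integer, reduces it modulo $|A|$, and returns the corresponding element of $A$. Given $\Theta$, each element of $A$ is returned with probability at least $\kappa=\beta^{\lceil\log k\rceil}$.

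**Lemma 5.3.** *If $|n_j-n_j'|\le1$ for all $j$, then under every $\gamma$-SV distribution the outputs $J,J'$ of $\mathsf{Select}$ on the two inputs are $(k\eta/\kappa,\ (k^2+1)2^{-\alpha\Lambda})$-indistinguishable.*

*Proof.* Use the same tape in both runs. The sets $A,A'$ can differ only if $\Theta$ is one of the $k$ values $\max(n_i,n_i')$.

If $J=j$ and $J'\ne j$, then $\Theta$ takes one of these values and $\Theta\le n_j$. By Lemma 5.2, this has probability at most $k\eta\Pr[\Theta<n_j]+k2^{-\alpha\Lambda}$. Moreover, $\Theta<n_j$ implies $j\in A'$, so $\Pr[\Theta<n_j]\le\Pr[J'=j]/\kappa$.

If $J=\bot$ and $J'\ne\bot$, then $\Theta=\max_in_i'$. By Lemma 5.2, this has probability at most $\eta\Pr[J'=\bot]+2^{-\alpha\Lambda}$.

Sum these bounds over any set of outputs, and use symmetry. ∎

**The Mechanism.** Given $\varepsilon,\delta\in(0,1/2]$, let $G$ be as in Lemma 2.2. Choose the following integers in order, each as small as its constraints allow:

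- $k$ with $2^G(24/25)^k\le\delta/4$;
- $\lambda\ge h+10$ with $2^Gk\nu\le\delta/4$, where $\nu=20de^{-\lambda}$;
- $\Lambda\ge2$ with $(k^2+1)2^{-\alpha\Lambda}\le\delta/2$;
- $q\ge1$ with $k\eta/\kappa\le\varepsilon$.

Set $\Delta=1/(2^{q+1}\Lambda+1)$. Then $k$, $\lambda$ and $\Lambda$ are $O_\gamma(\log(d/\delta))$, and $1/\Delta\le\varepsilon^{-1/\alpha}\log^{O_\gamma(1)}(d/\delta)$.

> **$\mathsf{SVSamp}(P;\mathbf r)$:**
>
> 1. Apply $\mathsf{Cond}$ to a prefix of $\mathbf r$ to obtain strings $\omega_1,\dots,\omega_k$.
> 2. Compute $(z_j,g_j)=\mathsf{Cand}(P;\omega_j)$ and $n_j=\lfloor g_j/\Delta\rfloor-2$ for each $j$.
> 3. With the rest of $\mathbf r$, compute $J=\mathsf{Select}(n_1,\dots,n_k)$.
> 4. Output $z_J$, or $\bot$ if $J=\bot$.

**Theorem 5.4.** *For every $\gamma<1$ there is a constant $C$ such that the following holds for all $\varepsilon,\delta\in(0,1/2]$, with some*
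$$\varepsilon_0\ge\frac{\varepsilon^{1/\alpha}}{\log^C(d/\delta)}\qquad\text{and}\qquad\zeta\ge(\varepsilon\delta/d)^C .$$
*The algorithm $\mathsf{SVSamp}$ runs in time $\mathrm{poly}(n,\log(1/\varepsilon\delta))$ and outputs either $\bot$ or a string in the support of its input. For every $\mathsf R\in\mathcal{SV}(\gamma)$:*

1. *(Privacy.) If $P,Q$ are $(\varepsilon_0,\zeta)$-close, then $\mathsf{SVSamp}(P;\mathsf R)$ and $\mathsf{SVSamp}(Q;\mathsf R)$ are $(\varepsilon,\delta)$-indistinguishable.*
2. *(Utility.) For every $B\subseteq\Sigma^d$,*
$$\Pr\big[\mathsf{SVSamp}(P;\mathsf R)\in B\cup\{\bot\}\big]\le\delta^{-C}P(B)+\delta .$$

*Proof.* Take $\varepsilon_0$ and $\zeta$ from Theorem 5.1. Their lower bounds and the running time follow from the choice of parameters.

*Privacy.* Call the prefix read in Step 1 *good* if the conclusion of Theorem 5.1(3) holds for every $\omega_j$. By Lemma 2.2, it is good except with probability $2^Gk\nu+\delta/4\le\delta/2$.

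Condition on a good prefix. The remaining tape is $\gamma$-SV, and $|n_j-n_j'|\le1$ for all $j$. By Lemma 5.3, $J$ and $J'$ are $(\varepsilon,\delta/2)$-indistinguishable. If either run can select $j$, then $\max(n_j,n_j')\ge0$. In that case $\max(g_j,g_j')\ge2\Delta$, and so $z_j=z_j'$. The two outputs are therefore obtained from $J$ and $J'$ by the same function. Averaging over prefixes proves the claim.

*Utility.* If some $g_j\ge1$, then $n_j\ge2^{q+1}\Lambda-1\ge\Theta$, and the output is not $\bot$. So an output in $B\cup\{\bot\}$ requires that all $g_j<1$ or that some $z_j\in B$. For uniform $\omega_1,\dots,\omega_k$, this has probability at most $(24/25)^k+kP(B)+k\nu$. By Lemma 2.2, its probability under $\mathsf R$ is at most $2^GkP(B)+\delta$. Finally, $2^Gk\le\delta^{-C}$ for large enough $C$. ∎

Applied to the example after Definition 2.4, this is the composition theorem stated in the introduction. Applied to discrete Laplace noise, it answers the Main Question.

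**Corollary 5.5.** *Let $\gamma<1$, and let $f$ be a $d$-dimensional query of $\ell_2$-sensitivity $\Gamma$. There is an $(\varepsilon,\delta,\mathcal{SV}(\gamma))$-private mechanism whose error, in every coordinate and on every tape, is at most*
$$\Gamma\cdot\varepsilon^{-1/\alpha}\cdot\log^{O_\gamma(1)}(d/\varepsilon\delta).$$
*Given $f(D)$, it runs in time polynomial in its input length and $\log(1/\varepsilon\delta)$. In particular, $d$ queries of sensitivity 1 can be answered with error $\widetilde O(\sqrt d\,\varepsilon^{-1/\alpha})$.*

*Proof.* Use Theorem 5.4 with $\delta/2$ in place of $\delta$, and recall that $d\zeta\le\varepsilon_0^2\le1$. Let $b=4\Gamma/\varepsilon_0$ and $x=f(D)/b$. Let $P_i(z)$ be proportional to $e^{-|z-x_i|}$ on the integers with $|z-x_i|\le R$, where $R=O(\log(1/\zeta))$ is large enough.

Let $x'$ and $Q$ come from a neighboring database, so that $\|x-x'\|_2\le\varepsilon_0/4$. Without truncation, the log-ratio in coordinate $i$ is at most $2|x_i-x_i'|$ in absolute value. Truncation and rational approximation change it by $O(e^{-R})$ on the common support. The symbols outside the common support have mass $O(e^{-R})$. So $P,Q$ are $(\varepsilon_0,\zeta)$-close, with $\varepsilon_i=2|x_i-x_i'|+\varepsilon_0/(2\sqrt d)$.

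The mechanism outputs $b\cdot\mathsf{SVSamp}(P;\mathbf r)$, or $f(D)$ itself if the sampler returns $\bot$. The latter has probability at most $\delta/2$, so the mechanism is $(\varepsilon,\delta,\mathcal{SV}(\gamma))$-private. Its error never exceeds $bR$. ∎

## A Proofs

### A.1 Proof of Lemma 4.3

Fix an internal node $v$, condition on the coins strictly below it, and put $M=M_{v_0}M_{v_1}$. Consider a pair of kept children whose weights have product $p$. This pair contributes $X=\sum_j\phi(u+j)$ to $M_v$, where $\phi(U)$ is the weight of the point $(a,b,U)$ if it is kept, and zero otherwise.

Since $m$ is log-concave, $\phi$ is unimodal. It is bounded by $t_+$, so its total variation is at most $2t_+$. Also $\mathbb EX=\int\phi\le p$. Comparing the sum with the integral on each unit interval gives
$$|X-\mathbb EX|\le2t_+,\qquad\mathrm{Var}\,X=\mathbb E[X(X-\mathbb EX)]\le2t_+p .$$
Different pairs contribute independently. So $M_v$ has conditional mean at most $M$ and conditional variance at most $2t_+M$.

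Let $d_v<d$ count the internal nodes in the subtree of $v$. The two subtrees below $v$ are independent and $\mathbb EM\le1$, so
$$\mathbb E[M_v^2]\le\mathbb E[M_{v_0}^2]\,\mathbb E[M_{v_1}^2]+2t_+ .$$
By induction, $\mathbb E[M_v^2]\le(1+2t_+)^{d_v}\le1.01$.

Now suppose $M\le3$. Bernstein's inequality gives
$$\Pr[M_v>M+1/d]\le\exp\big(-1/(14d^2t_+)\big)\le e^{-\lambda}.$$
Each pair yields at most $|\{j:u+j\le p/t_-\}|$ kept particles. These counts are independent, each is an integer plus a Bernoulli variable, and their total mean is at most $3/t_-$. Chernoff's bound gives $\Pr[N_v>6/t_-]\le e^{-1/t_-}\le e^{-\lambda}$.

Proceed from the leaves up. As long as neither event occurs, $M_v\le(1+1/d)^{d_v}\le e$, and the hypothesis $M\le3$ holds at each node. A union bound completes the proof. ∎

### A.2 Proof of Theorem 5.1

We analyze the exact algorithm, leaving room in the bounds for Appendix A.3. For large $c_0$ we have $\sigma\ge2$ and $m\le1$. The function $c$ is convex, so $m$ is a window and the keeping rule has the form required by Lemma 4.3.

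Given the particles, a kept root particle $x$ has positive score with probability at most $\widetilde w(x)$. Setting $\widetilde w=0$ on points that are not kept, Lemma 4.2 gives, for every measurable set $\mathcal B$ of root points,
$$\Pr[\text{some particle in }\mathcal B\text{ has positive score}]\le\int_{\mathcal B}\widetilde w\le\int_{\mathcal B}w^P.\tag{A.1}$$
Taking $\mathcal B$ to be the points whose string is in $B$ proves part 2.

**Part 1.** When $s$ has density $m$, the number $K=\mathbb Ee^{c(s)/2}$ is a finite absolute constant. Under $w^P$, the $h$ positions on a path are independent. A union bound over the $d$ paths gives
$$\Pr[\tau>T-2]\le(2K)^he^{-(T-2)/2}\le0.01$$
for large $c_0$.

Let $M^0$ be the total weight of the root particles of strain at most $T-2$. Then $\mathbb EM^0\ge0.99$, and $\mathbb E[(M^0)^2]\le1.01$ by Lemma 4.3. Chebyshev's inequality gives $M^0\ge1/2$ with probability at least $7/8$. So with probability at least $0.87$ there is no overflow and $\widetilde M=\sum_x\widetilde w(x)$ lies in $[1/2,3]$.

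In that case, the probability that one score is at least 1 and all others are zero is
$$\sum_x\big(1-e^{-\widetilde w(x)/e}\big)\,e^{-(\widetilde M-\widetilde w(x))}\ge\widetilde Me^{-\widetilde M-1}\ge\frac1{19}.$$
Hence $\Pr[g\ge1]\ge0.045$.

**Part 3.** Let $Z_i$ and $\varepsilon_i$ be as in Definition 2.4. Define $\ell_i(z)=\ln(Q_i(z)/P_i(z))$ on $Z_i$, and $\ell_i=0$ elsewhere. We have $\mathbb E_{P_i}[e^{\ell_i}-1]=Q_i(Z_i)-P_i(Z_i)$ and $0\le e^{\ell_i}-1-\ell_i\le\varepsilon_i^2$. Therefore
$$|\mathbb E_{P_i}\ell_i|\le\varepsilon_i^2+\zeta .$$
For a node $v$, let $\theta_v^2$ be the sum of $\varepsilon_i^2+\zeta$ over the leaves below $v$. Then $\theta_v^2\le2\varepsilon_0^2$.

*The linear approximation.* Let $\psi(s)=s+\ln m(s)$, the log-weight at position $s$. Then
$$|c'|\le c/\sigma,\qquad|\psi'|\le1+c/\sigma,\qquad|\psi''|=c/\sigma^2 .$$
Consider a root point with string $z$, positions $s_v$ and strain $\tau\le T$, all taken under $P$. For a node $u$ strictly below $v$, let $\Pi_{u,v}$ be the product of $\psi'(s_{v'})$ over the nodes $v'$ strictly between them. The bound on the strain gives $|\Pi_{u,v}|\le e^{T/\sigma}=T$. Define
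$$A_v=\sum_{\text{leaves }i\text{ below }v}\Pi_{i,v}\,\ell_i(z_i).$$

Under $w^P$, the symbols remain independent after conditioning on all positions. The conditional mean of $A_v$ is at most $T\theta_v^2$ in absolute value. By Hoeffding's inequality, $A_v$ is within $T\theta_v\sqrt{2\lambda}$ of this mean except with probability $2e^{-\lambda}$. In that case
$$|A_v|\le2T\sqrt\lambda\,\theta_v.\tag{A.2}$$

Call the point *regular* if $\tau\le T-1$, every $z_i$ lies in $Z_i$, and (A.2) holds at every internal node. Points with $\tau>T-1$ have $\widetilde w\le e^{-\lambda}w^P$. By (A.1), the probability that some irregular particle has positive score under $P$ is at most
$$e^{-\lambda}+d\zeta+2de^{-\lambda}\le4de^{-\lambda}.$$

*The nonlinear terms.* Fix a regular point, and write its positions under $Q$ as $s_v+y_v$. Let
$$r_v=\psi(s_v+y_v)-\psi(s_v)-\psi'(s_v)\,y_v .$$
If $|y_v|\le1$, then $c\le2T$ between the two positions. Taylor's theorem then gives $|r_v|\le(T/\sigma^2)y_v^2\le y_v^2$.

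The shift $y_v$ is the sum of the changes in the two children's log-weights. Unrolling this recursion gives
$$y_v=A_v+\sum_{\text{internal }u\text{ strictly below }v}\Pi_{u,v}\,r_u .$$
We claim that $|y_v|\le3T\sqrt\lambda\,\theta_v$, which is at most 1 for large $C_0$. Assume the claim below $v$. At each height, the values $\theta_u^2$ for $u$ below $v$ sum to $\theta_v^2$. So the sum in the last display has absolute value at most
$$T\cdot9T^2\lambda\cdot h\theta_v^2\le T\sqrt\lambda\,\theta_v .$$
This inequality holds for large $C_0$ because $h\le\lambda$, $T\le c_0\lambda$ and $\theta_v\le\sqrt2/(C_0\lambda^4)$. Together with (A.2), it proves the claim.

*The scores.* Every position thus moves by at most $Y=5T\sqrt\lambda\,\varepsilon_0$, and $TY\le1$ for large $C_0$. Each $c(s_v)$ changes by a factor within $e^{\pm Y/\sigma}$, so the strain changes by at most $TY$. In particular, the point is kept under $Q$.

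Its log-weight changes by at most $(1+2T/\sigma)Y\le2TY$. Hence $\ln\widetilde w$, and with it the score, changes by at most
$$(\lambda+2)TY\le15c_0^2\lambda^{7/2}\varepsilon_0\le\Delta/4 .$$

Now repeat the argument with $P$ and $Q$ exchanged. Except with probability $8de^{-\lambda}$, every particle with a positive score in either run has scores within $\Delta/4$ in the two runs. All other particles have score zero in both.

Unless there is an overflow, the margins then differ by at most $\Delta/2$. If either margin exceeds $\Delta/2$, the same particle is the unique maximizer in both runs. By Appendix A.3, overflow and finite precision add failure probability at most $3de^{-\lambda}$ per run and change each margin by at most $\Delta/4$. The total failure probability is at most $14de^{-\lambda}\le\nu$. ∎

### A.3 From Infinite to Finite Precision

Consider one round of $\mathsf{Samp}$ or one run of $\mathsf{Cand}$. Write each $E_x$ as $-\ln u_x$ with $u_x$ uniform. Since the computation stops on overflow, it performs at most $V=\mathrm{poly}(n,\lambda)$ operations and reads at most $V$ uniform variables. Their names have polynomial length, because $j\le1/t_-$.

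The discrete decisions depend on the following comparisons.

- *A position with an endpoint of the window, or a strain with $T$.* Given the children, a gap below $\chi$ confines the position to a set of measure $\mathrm{poly}(V)\sqrt\chi$ near $[\ln t_-,\ln t_+]$. This has probability $\mathrm{poly}(V)\sqrt\chi$.
- *The logarithm of a weight divided by $E_x$, with another such logarithm or with zero.* Since $\ln E_x$ has bounded density, a gap below $\chi$ has probability $O(\chi)$.
- *The root weight with 3.* Outside the exceptional event of Lemma 4.3, this gap is at least $3-e$.

Take $\chi=e^{-2\lambda}/\mathrm{poly}(V)$. Except with probability $3de^{-\lambda}$, there is no overflow, every gap is at least $\chi$, and every uniform variable read lies in $[\chi,1-\chi]$.

On this event, each quantity is computed from the uniform variables and the logarithms of the input probabilities by $O(h)$ layers of maps. Each layer is locally Lipschitz with constant $\mathrm{poly}(V/\chi)$. So polynomially many bits of precision reproduce every decision. They also determine the margin to within $\Delta/4$. We round positive margins upward, which preserves the event $g\ge1$.

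Finally, generate the truncated variables by applying a $2V$-wise independent hash function to their names, for example a random polynomial over a binary field. The coins $\omega$ describe this function, with an independent function for each round. Two runs together evaluate it at most $2V$ times, so their joint distribution is the same as with a fully random table. Every assertion of Theorems 4.1 and 5.1 concerns the outputs of at most two runs, so both theorems hold for the finite algorithms. ∎
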